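# How Many Gaussians Does a Softmax Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Clique tree algorithms for hybrid Bayesian networks store continuous distributions as mixtures of Gaussians. For Gaussian variables with softmax children, the algorithm of Lerner, Segal and Koller keeps one Gaussian per discrete assignment and gets its first two moments right. We determine how many Gaussians are needed to get the *density* right, to a fixed total variation error $\varepsilon\in(0,1)$. Let $D$ be the sum over the children of the number of values minus one. As $D$ grows, the worst-case answer is $(\Theta(\log D))^{D/2}$, even with arbitrary covariances. For assignments of probability at least $e^{-r}$, we find the exponent to leading order whenever $r$ grows faster than every power of $\log D$. Likely evidence remains expensive: for fixed $p$ and $\varepsilon<1-p$, one observation of probability at least $p$ can require $\exp(\Omega(D/\log D))$ Gaussians, although ignoring it costs at most $1-p$. We also give a network with one softmax that no conditional linear Gaussian network approximates to a fixed error below $1/e$ without a strong clique tree of size $\exp(\Omega(D/\log D))$.

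## 1 Introduction

In a *conditional linear Gaussian (CLG)* network, fixing the discrete variables leaves a Gaussian over the continuous ones. Lauritzen's algorithm [11] relies on this property, which fails once a discrete variable has a continuous parent. A simple example is an alarm that watches many continuous quantities and reports either "normal" or the one that is too high.

Lerner, Segal and Koller [14] extended the algorithm to these *augmented CLG* networks. Following Murphy [18], they replace the product of a Gaussian and a softmax by a Gaussian. They show that its moments can be found by integrating in at most $|A|-1$ dimensions, where $|A|$ is the number of values of the child. They report that the result is often close to the true density, while cautioning against sharp sigmoids. The natural way to improve their guarantee from moments to densities is to keep several Gaussians in place of one. We ask how many it takes.

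Let $D=\sum_i(|A_i|-1)$ be their bound on the integration dimension when the children $A_i$ are inserted together, and fix the total variation error. We show that the worst case needs $(\Theta(\log D))^{D/2}$ Gaussians. The upper bound does not depend on the slopes or on the number of parents. The lower bound needs only one softmax.

One might hope to blame this growth on unlikely evidence. We show that if the evidence has probability at least $e^{-r}$, and $\log r/\log\log D\to\infty$, then the worst-case number $K$ of Gaussians satisfies

$$\log K=(1+o(1))\,\frac D2\,\log\frac{\log D}{\log(e+D/r)} .$$

Even when the evidence has constant probability, $\log K$ is $\Omega(D/\log D)$ at every fixed error below what ignoring the evidence guarantees. The alarm that reports "normal" is such an example.

We then consider a single softmax. We separate augmented CLG networks from CLG networks of any structure, and show that the worst-case number of Gaussians at slope $W$ is $\exp(\exp(\Theta(W^2)))$. All of our results concern the size of the representation. They are consistent with the exactness theorem of [14], which concerns moments.

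## 2 Augmented CLG Networks

We study one entry of a clique potential, so all discrete variables are fixed. Let $X$ be a nondegenerate Gaussian vector of any dimension. Let $A_1,\dots,A_n$ be discrete children, independent given $X$. A child with $m$ values has a *softmax* conditional probability distribution (CPD) if

$$P(A=j\mid x)=p_j(x)=\frac{e^{z_j(x)}}{\sum_{k}e^{z_k(x)}}$$

for affine *scores* $z_j$. Its *slope* is the largest prior standard deviation of a difference $z_j(X)-z_k(X)$. The *dimension* of the network is $\sum_i(|A_i|-1)$. For an assignment $a$ to all the children, $P_a$ denotes the posterior of $X$.

A *mixture* has nonnegative weights and arbitrary Gaussian components. Singular components do not help to approximate a density, so we may exclude them. Let $\mathrm{err}_K(P)$ be the infimum of the total variation distance $\mathrm{TV}(P,Q)$ over mixtures $Q$ of at most $K$ Gaussians. This distance is the largest error that replacing $P$ by $Q$ can cause in the probability of a later binary child with an arbitrary CPD.

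Let $K_\varepsilon(P)$ be the least size of a mixture within distance $\varepsilon$ of $P$. Define $K_\varepsilon(D,r)$ as the supremum of $K_\varepsilon(P_a)$ over networks of dimension at most $D$ and assignments with $P(a)\ge e^{-r}$. We allow $r=\infty$, and write

$$b=\log D,\qquad \ell=\log(e+D/r),\qquad \Psi=\log(b/\ell).$$

Throughout, $\varepsilon\in(0,1)$ is fixed, and $D$ is large unless stated otherwise. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\varepsilon$ and on other parameters declared fixed.

## 3 Gaussians on Polyhedra

Write $\gamma=N(0,I)$, and write $G|B$ for $G$ conditioned on a set $B$ of positive measure. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the following known facts, in which $B$ is convex.

- **(F1)** $\gamma|B$ is the image of $\gamma$ under a 1-Lipschitz map [2]. It therefore inherits the Gaussian Poincaré and concentration inequalities [12]. Thus $\mathrm{Var} f\le E|\nabla f|^2$, and in particular its covariance is at most $I$. For 1-Lipschitz $f$ we have $Ee^{\theta(f-Ef)}\le e^{\theta^2/2}$ for all real $\theta$, and $\Pr(f\le Ef-u)\le e^{-u^2/2}$ for $u\ge0$.
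- **(F2)** Under $\gamma|B$, an affine function with standard deviation $\omega>0$ is log-concave, so its density is at most $1/\omega$ [16].
- **(F3)** If unit vectors satisfy $\sum_ju_ju_j^T\preceq LI$, then $\gamma(u_j\cdot x\le t_j\text{ for all }j)\le\prod_j\Phi(t_j)^{1/L}$. This is a case of the Brascamp–Lieb inequality; see [3, Theorem 1].
- **(F4)** If $\gamma|B$ has mean $\mu$ and covariance eigenvalues $\beta_i$, then $|\mu|^2+\sum_i(\beta_i-1-\log\beta_i)\le2\log(1/\gamma(B))$. The right side is twice the KL divergence from $\gamma$, which a Gaussian minimizes for given moments.
- **(F5)** A $\chi^2_d$ variable exceeds $d+2\sqrt{dx}+2x$ with probability at most $e^{-x}$. The same bound holds for falling below $d-2\sqrt{dx}$ [10].
- **(F6)** Let $\psi=-\log\Phi$ and $\lambda=\varphi/\Phi=-\psi'$. Then $\psi''(z)=\lambda(z)(z+\lambda(z))$ is positive and decreasing [20]. The usual tail estimates give $\lambda(z)\ge z\psi(z)$ for $z>0$, and $\psi(z)\sim\varphi(z)/z$ as $z\to\infty$.

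Our first lemma turns a hidden variable into a finite mixture. It is the soft covering argument of Wyner [21] and of Han and Verdú [9].

**Lemma 1** *Let $H$ have conditional density $p(h\mid x)$ given $X$, and let $q\ge0$ have integral at most 1. Suppose that $p(H\mid X)\le Mq(H)$ with probability at least $1-\eta$. Then for $N=\lceil M/\eta^3\rceil$ and every $K$,*

$$\mathrm{err}_{NK}(P_X)\le E\,\mathrm{err}_K(P_{X\mid H})+3\eta .$$

**Proof:** We have $p(H)\ge\eta q(H)$ except with probability $\eta$. Hence $R(x,h)=p(h\mid x)/p(h)$ exceeds $M/\eta$ with probability at most $2\eta$. Draw $h_1,\dots,h_N$ independently from $p(h)$. The average of the laws $P_{X\mid h_i}$ has density $N^{-1}\sum_iR(x,h_i)$ relative to $P_X$, and this density has expectation 1.

Split $R$ according to whether $R\le M/\eta$. By a variance bound, the first part contributes at most $\sqrt{M/(\eta N)}\le\eta$ to the expected $L^1$ error. The second contributes at most $4\eta$. Now approximate each $P_{X\mid h_i}$ by $K$ Gaussians, and choose a draw whose total error is at most its expectation. ∎

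A *polyhedron with $D$ constraints* is a set $B=\{x:y_j(x)\ge0,\ 1\le j\le D\}$, where the $y_j$ are nonconstant affine functions. Our second lemma removes constraints that are rarely close to tight.

**Lemma 2** *Let $G$ be a Gaussian under which $y_j$ has standard deviation $\sigma_j$, and let $0<\theta\le1$. Let $B'$ result from deleting a set $F$ of constraints from $B$. Let $\alpha$ be the probability under $G|B$ that $y_j<\theta\sigma_j$ for some $j\in F$. Then $\mathrm{TV}(G|B,G|B')\le2\alpha/\theta^2$.*

**Proof:** We may assume $G=\gamma$ and $\alpha\le1/2$. Put $\nu=\gamma|B'$, so that the distance is $1-\nu(B)$. Let $f$ be $\min_{j\in F}y_j/(\theta\sigma_j)$, clipped to $[0,1]$. By (F1),

$$(1-\alpha)\nu(B)(1-\nu(B))=\nu(f=1)\,\nu(f=0)\le\mathrm{Var}_\nu f\le\alpha\nu(B)/\theta^2 .\qquad∎$$

## 4 Constructing the Mixtures

Consider first a scalar Gaussian conditioned on $X\ge0$. Imagine measuring $X$ with Gaussian noise. Given the reading, the posterior is a narrower Gaussian, still conditioned on $X\ge0$. If the reading lies many standard deviations above zero, the conditioning hardly matters. Averaging over readings then expresses the original distribution as a mixture of nearly Gaussian pieces, and Lemma 1 charges us for the information in the readings.

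Decomposing a distribution by Gaussian measurements is the idea of stochastic localization [5, 6]. Our task is to choose measurements that dispose of every constraint and reveal as little as possible.

### 4.1 Arbitrary polyhedra

**Proposition 3** *For every $D\ge3$, a Gaussian conditioned on a polyhedron with at most $D$ constraints has $K_\varepsilon\le(C\log D)^{D/2}$.*

**Proof:** Let $X\sim G|B$, and scale each $y_j$ so that $y_j(X)$ has variance 1. Put $\eta=\varepsilon/6$ and $L=1+\sqrt{2\log(5D/\eta)}$. For each $j$, take readings

$$O_{ji}=y_j(X)+2^{-i}\xi_{ji}/L,\qquad i=0,1,\dots,$$

with independent standard normal $\xi_{ji}$. Stop at the first index $I_j$ at which $O_{ji}\ge2^{-i}$. By (F2),

$$\Pr(I_j>i)\le\Pr\big(y_j(X)<2^{-i}(1-\xi_{ji}/L)\big)\le2^{1-i}.$$

So the expected number of readings of $y_j$ is at most 5.

Let $H$ consist of all the readings. The stopping rule depends only on the readings, so their likelihood is a product of Gaussian factors in $x$. Thus $P_{X\mid H}=G_H|B$ for a Gaussian $G_H$, under which $y_j$ has standard deviation $\sigma_j\le2^{-I_j}/L$.

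The event $y_j(X)<\sigma_j$ forces $\xi_{jI_j}>L-1$. Since $\{I_j\ge i\}$ is independent of $\xi_{ji}$, this has probability at most $5e^{-(L-1)^2/2}=\eta/D$. Lemma 2 with $\theta=1$, deleting all constraints, gives $E\,\mathrm{err}_1(P_{X\mid H})\le2\eta$.

Define $q$ by generating the readings independently for each $j$, with the same stopping rule. Draw $O_{j0}$ from the density $\frac12e^{-|o-Ey_j(X)|}$, and draw $O_{ji}$ from $N(O_{j,i-1},4^{-i}/L^2)$ for $i\ge1$. The first reading contributes at most $\log L+|O_{j0}-Ey_j(X)|$ to $\log(p(H\mid X)/q(H))$. Each later one contributes at most

$$\tfrac12(\xi_{ji}-2\xi_{j,i-1})^2\le\xi_{ji}^2+4\xi_{j,i-1}^2 .$$

The log ratio is therefore at most $D\log L$ plus a nonnegative variable of mean at most $(\sqrt2+25)D$. By Markov's inequality, Lemma 1 applies with $M=L^De^{27D/\eta}$. ∎

### 4.2 Likely polyhedra

When $G(B)$ is large, we would like to argue that most constraints are already far from the mean. This is false as it stands, since many constraints can be nearly parallel. We therefore measure twice. The first measurement removes strong correlations cheaply. The second shrinks all directions by a common factor, and accounts for the leading term.

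**Proposition 4** *Let $2\le r\le D/b^{20}$. If $B$ has at most $D$ constraints and $\log(1/G(B))=O(r)$, then*

$$\log K_\varepsilon(G|B)\le\frac D2\left(\sqrt\Psi+C\sqrt{\frac{\log b}{\ell}}\right)^2. \tag{1}$$

**Proof:** Directions on which no constraint depends split off as an independent Gaussian. So we may take $G=\gamma$ on $\mathbb R^d$, with $d\le D$. Let $X\sim\gamma|B$ have covariance $V$. Put $v_j=\nabla y_j$ and $\omega_j^2=v_j^TVv_j$. Set $\eta=\varepsilon/6$ and

$$s^2=2b+4\log b,\qquad t^2=2\log(D/r)-16\log b,\qquad\kappa^2=6\log b .$$

Then $2\kappa\le t<s$, so there is a $\rho\in(0,1)$ such that $t=s\rho+\kappa\sqrt\delta$, where $\delta=1-\rho^2$.

*Removing correlations.* Let $\Sigma$ minimize

$$b^2\log\det\Sigma^{-1}+\sum_j\log\big(1+Dv_j^T\Sigma v_j/\omega_j^2\big)$$

over $0\prec\Sigma\preceq I$. This is a penalized version of Forster's scaling [7]. Both terms are nonnegative and the first diverges as $\Sigma$ degenerates, so the minimum is attained.

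Compare $\Sigma$ with the matrix $\Sigma_0$ obtained from $3V$ by capping its eigenvalues at 1. Since $\log(1/(3\beta))\le\beta-1-\log\beta$, (F4) gives $\log\det\Sigma_0^{-1}=O(r)$. Hence

$$\log\det\Sigma^{-1}\le O(r)+D\log(1+3D)/b^2=O(D/b). \tag{2}$$

Put $\sigma_j^2=v_j^T\Sigma v_j$, $u_j=\Sigma^{1/2}v_j/\sigma_j$ and $U=\{j:\sigma_j^2\ge\omega_j^2/D\}$. For any unit vector $w$, the direction $-\Sigma^{1/2}ww^T\Sigma^{1/2}$ is feasible. Differentiating along it gives

$$\sum_j\frac{D\sigma_j^2}{\omega_j^2+D\sigma_j^2}(u_j\cdot w)^2\le b^2,\qquad\text{so}\qquad\sum_{j\in U}u_ju_j^T\preceq2b^2I. \tag{3}$$

*The measurements.* With independent standard Gaussian vectors $\xi,\xi'$, let

$$H_1=(\Sigma^{-1}-I)^{1/2}X+\xi,\qquad H_2=\Sigma^{-1/2}X+(\rho/\sqrt\delta)\,\xi',\qquad H=(H_1,H_2).$$

Call the experiment *free* if $X$ is drawn from $\gamma$ instead. Its posteriors given $H_1$ and given $H$ are Gaussians $G_1$ and $G_2$, with covariances $\Sigma$ and $\rho^2\Sigma$. The actual experiment is the free one conditioned on $X\in B$. Its posteriors are $G_1|B$ and $G_2|B$, and we call their means $\mu_1$ and $\mu_2$.

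Let $q$ be the free density of $H$. Then

$$\log\frac{p(H\mid X)}{q(H)}=\log\frac{G_2(X)}{\gamma(X)}=d\log\frac1\rho+\frac12\log\det\Sigma^{-1}+\frac{\chi-\chi'}2,$$

where $\chi$ and $\chi'$ are each $\chi^2_d$ in the free experiment. Apply (F5) with $x=\log(2/(\eta\gamma(B)))=O(r)$. Together with (2), this verifies the hypothesis of Lemma 1 in the actual experiment, with

$$\log M=D\log(1/\rho)+O(D/b).$$

*Counting the remaining constraints.* Call $j$ *near* if $y_j(\mu_2)<s\rho\sigma_j$. We claim that the expected number of near constraints is $O(D/b^3)$. There are three cases.

First, let $j\notin U$. If $j$ is near, Markov's inequality gives $\Pr(y_j(X)\le2s\sigma_j\mid H)\ge1/2$. By (F2), $j$ is therefore near with probability at most $4s\sigma_j/\omega_j\le4s/\sqrt D$.

Second, we count all $j\in U$ with $y_j(\mu_1)\le t\sigma_j$. Put $r_1=\log(1/G_1(B))$. The chain rule for KL divergence, applied to the actual and free experiments, gives $Er_1\le\log(1/\gamma(B))=O(r)$. Let $m_1$ be the mean of $G_1$. By (F4) and (3), at most $4b^2t^2r_1$ indices in $U$ have $|y_j(\mu_1)-y_j(m_1)|>\sigma_j/t$. Every other index being counted has $y_j(m_1)\le(t+1/t)\sigma_j$. By (F3) and (3), there are at most

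$$2b^2r_1/\psi(t+1/t)=O\big(b^2r_1te^{t^2/2}\big)$$

such indices. Since $e^{t^2/2}=D/(rb^8)$, both counts have expectation $O(D/b^3)$.

Third, fix $H_1$ and let $y_j(\mu_1)>t\sigma_j$. By (F1), $Z=\Sigma^{-1/2}X$ is a 1-Lipschitz image of a standard Gaussian. Hence $H_2$ is an image of a standard Gaussian with Lipschitz constant $\sqrt{1+\rho^2/\delta}=\delta^{-1/2}$. The map $H_2\mapsto E[Z\mid H]$ has Jacobian $(\delta/\rho^2)\mathrm{Cov}(Z\mid H)$, whose norm is at most $\delta$ by (F1). So $y_j(\mu_2)/\sigma_j$ is a $\sqrt\delta$-Lipschitz function of a standard Gaussian, and its mean exceeds $t$. It falls below $s\rho=t-\kappa\sqrt\delta$ with probability at most $e^{-\kappa^2/2}=b^{-3}$. This proves the claim.

*Deleting the other constraints.* If $j$ is not near, (F1) gives

$$\Pr\big(y_j(X)<\rho\sigma_j/s\mid H\big)\le e^{-(s-1/s)^2/2}\le e/(Db^2).$$

Lemma 2 with $\theta=1/s$ deletes all these constraints at a cost of $O(s^2/b^2)=O(1/b)$. With probability $1-O(1/b)$, at most $D/b^2$ constraints remain. Proposition 3 handles them with error $\eta$ and $e^{O(D/b)}$ Gaussians. Lemma 1 now gives $\log K_\varepsilon\le D\log(1/\rho)+O(D/b)$.

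It remains to estimate $x=\log(1/\rho)$. We have $\rho=(t/s)(1-\kappa\sqrt\delta/t)$, $\delta\le2x$ and $\kappa/t\le1/2$. Hence $x\le\log(s/t)+2(\kappa/t)\sqrt{2x}$, which implies $\sqrt x\le\sqrt{\log(s/t)}+3\kappa/t$. Finally, $2\log(s/t)=\Psi+O(\log b/\ell)$ and $\kappa^2/t^2=O(\log b/\ell)$. This yields (1). ∎

### 4.3 From polyhedra to softmax CPDs

We use the classical fact that a softmax is a maximum with added noise. If the $g_j$ are independent standard Gumbel variables, then $p_k(x)=\Pr(z_k(x)+g_k\ge z_j(x)+g_j\text{ for all }j)$.

**Proposition 5** *We have $K_\varepsilon(D,\infty)\le(C\log D)^{D/2}$. For $2\le r\le D/b^{20}$, the bound (1) holds for $\log K_\varepsilon(D,r)$.*

**Proof:** Let $G$ be the prior, $X\sim P_a$ and $\eta=\varepsilon/6$.

For the second statement, let $H=g$ be the Gumbel noise of all the children, conditioned on $a$, and let $q$ be its prior law. Given $g$, the evidence confines $X$ to a polyhedron $B_g$ with at most $D$ constraints. So $P_{X\mid H}=G|B_g$, and $p(H\mid X)/q(H)=1/P(a\mid X)$. Each of $P(a\mid X)$ and $G(B_g)$ is below $\eta P(a)$ with posterior probability at most $\eta$. Apply Lemma 1 with $M=e^r/\eta$, and Proposition 4 with error $\eta$.

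For the first statement we must avoid the factor $e^r$. Consider a child with $m$ values and observed value $i$. Let $k(x)$ be the least index with maximal score, and put

$$B_{k,g}=\{x:k(x)=k,\ \ z_k(x)+g_k\ge z_j(x)+g_j\text{ for all }j\}.$$

This set imposes one lower bound on each difference $z_k-z_j$. If it has positive measure, it is, up to a null set, a polyhedron with at most $m-1$ constraints.

Given $x$, set $k=k(x)$ and draw $g$ conditioned on $x\in B_{k,g}$. The conditioning event has probability $p_k(x)\ge1/m$. So $(k,g)$ has density at most $m^2$ relative to a uniform index and independent Gumbel noise. Given $(k,g)$, the child's factor in the posterior becomes

$$p_i(x)\,\mathbf 1_{B_{k,g}}(x)/p_k(x)=e^{z_i(x)-z_k(x)}\,\mathbf 1_{B_{k,g}}(x).$$

The exponential only shifts the Gaussian. Do this independently for each child, and apply Proposition 3 and Lemma 1 with $M=\prod_i|A_i|^2\le4^D$. ∎

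## 5 Analysis

We now prove lower bounds for all mixtures, however they are constructed.

### 5.1 The alarm network

Let $X\sim N(0,I_D)$ and $0\le t\le b$. The alarm $A$ has values $0,\dots,D$, with scores $z_0=0$ and $z_j=w(x_j-t)$. The evidence is $A=0$. Put $B_t=(-\infty,t]^D$ and $\nu_t=\gamma|B_t$. We have $|p_0-\mathbf 1_{B_t}|\le\sum_je^{-w|x_j-t|}$ and $\varphi(t+u)\le\varphi(t)e^{t|u|}$. So for $w>t$,

$$E|p_0(X)-\mathbf 1_{B_t}(X)|\le2D\varphi(t)/(w-t). \tag{4}$$

The distance between the posterior and $\nu_t$ is at most this bound divided by $\Phi(t)^D$. By taking $w$ large, we may therefore work with $\nu_t$.

Write $\langle\cdot\rangle$ for an average over $j$. Under $\nu_t$ the coordinates are independent, with mean $-\lambda(t)$, second moment $1-t\lambda(t)$ and fourth moment at most 6. Let

$$T=\Big\{x\in[-b,t]^D:\ |\langle x_j\rangle+\lambda(t)|\le D^{-1/3},\ \ |\langle x_j^2\rangle-1+t\lambda(t)|\le D^{-1/3}\Big\}.$$

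Then $\nu_t(T)=1-o(1)$, uniformly in $t$. The main step is to show that a Gaussian with substantial mass on $T$ has a small determinant, whatever its correlations.

**Lemma 6** *Fix $0<\eta<\eta'<1$, and define $s$ by $\Phi(s)^D=\eta$. If $G=N(\mu,\Sigma)$ has $G(T)\ge\eta'$, then some $\tau\ge(\det\Sigma)^{1/(2D)}$ satisfies*

$$s\tau\le t+\lambda(t)+\frac{2\sqrt{(1-\tau^2)_+}+o(1)}{s}, \tag{5}$$

*where the $o(1)$ term does not depend on $G$ or $t$.*

**Proof:** Write $X\sim G$ as a linear Gaussian network, $X_j=M_j+\tau_j\xi_j$. Here $M_j$ is affine in $X_1,\dots,X_{j-1}$, the $\tau_j>0$ are constants, and the $\xi_j$ are independent standard normals. Then $\det\Sigma=\prod_j\tau_j^2$, so we may take $\tau=\langle\tau_j\rangle$.

We first bound $\langle\tau_j^2\rangle$. Each $X_j$ lies in an interval of length $2b$ with probability at least $\eta'$, so $\tau_j\le b/\eta'$. With $\theta=D^{-1/2}$, integrating the coordinates from last to first gives

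$$\eta'e^{-\theta D(1+D^{-1/3})}\le Ee^{-\theta|X|^2}\le\prod_j(1+2\theta\tau_j^2)^{-1/2}=e^{-(1-o(1))\theta D\langle\tau_j^2\rangle}.$$

Hence $\langle\tau_j^2\rangle\le1+o(1)$.

Put $Z_j=(t-M_j)/\tau_j$, so that $\Phi(Z_j)$ is the conditional probability of $X_j\le t$ given the earlier coordinates. The product $\prod_j\mathbf 1\{X_j\le t\}/\Phi(Z_j)$ has mean 1. By Markov's inequality, the event that $X\in B_t$ and $\langle\psi(Z_j)\rangle>\psi(s)$ has probability at most $\eta$. By Chebyshev's inequality, $\langle\tau_j\xi_j\rangle>D^{-1/3}$ with probability $o(1)$. Since $G(T)\ge\eta'$, some outcome in $T$ avoids both events. For that outcome,

$$\langle\psi(Z_j)\rangle\le\psi(s),\qquad-\langle M_j\rangle\le\lambda(t)+2D^{-1/3}.$$

Let $h_j=\max\{s-Z_j,\,-\psi(s)/\lambda(s)\}$. As $\psi$ is convex and nonnegative, $h_j\le(\psi(Z_j)-\psi(s))/\lambda(s)$. So $\langle h_j\rangle\le0$. By (F6),

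$$\psi(z)\ge\tfrac12\psi''(s)(s-z)_+^2\ge\tfrac12s^2\psi(s)(s-z)_+^2\qquad\text{and}\qquad\psi(s)/\lambda(s)\le1/s .$$

So $\langle h_j^2\rangle\le3/s^2$. The Cauchy–Schwarz inequality now gives

$$\langle\tau_jh_j\rangle\le\langle(\tau_j-\tau)h_j\rangle\le\frac{\sqrt3}{s}\sqrt{\langle\tau_j^2\rangle-\tau^2}.$$

Averaging $s\tau_j\le t-M_j+\tau_jh_j$ over $j$ proves (5). ∎

**Lemma 7** *In the setting of Lemma 6, let $\tau_*$ be the largest $\tau$ satisfying (5). For every mixture $Q$ of $K$ Gaussians there is a set $S$ with $Q(S)\le\eta'$ and*

$$\nu_t(S)\ge1-o(1)-K\Delta,\qquad\Delta=\tau_*^D\exp\big(D\psi(t)+Dt\lambda(t)/2+D^{2/3}\big).$$

**Proof:** For each component with mass at least $\eta'$ on $T$, take the ellipsoid on which its squared Mahalanobis distance is at most $D+D^{2/3}$. This ellipsoid holds all but $o(1)$ of the component's mass. Its volume is at most the reciprocal of the component's least density on it, hence at most $(2\pi e)^{D/2}\tau_*^De^{D^{2/3}/2}$.

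On $T$, the density of $\nu_t$ is at most $(2\pi e)^{-D/2}\exp(D\psi(t)+Dt\lambda(t)/2+D^{2/3}/2)$. Each ellipsoid thus meets $T$ in a set of $\nu_t$-measure at most $\Delta$. Let $S$ be $T$ with these ellipsoids removed. Every component gives $S$ mass at most $\eta'$. ∎

**Lemma 8** *Fix $0<\zeta<1/2$. There is a $c>0$ with the following property. If $u=\Phi(t)^D\in[\zeta,1-\zeta]$ and $Q$ is a mixture of at most $e^{cD/b}$ Gaussians, then some set $S$ has $\nu_t(S)\ge1-\zeta$ and $Q(S)\le u+\zeta$.*

**Proof:** Choose multiples $\eta<\eta'$ of $\zeta/4$ in $[u+\zeta/4,u+3\zeta/4]$. Only finitely many pairs occur, so our estimates are uniform in $u$. Put $\kappa=\log(\log u/\log\eta)$, which is bounded and bounded away from zero. By (F6), $s^2\sim2b$ and $s^2-t^2=2\kappa+o(1)$. Also $\lambda(t)=O(s/D)$.

If $\tau_*>1-1/s$, the last term of (5) is $o(1/s)$, so $\tau_*\le t/s+o(s^{-2})=1-(\kappa-o(1))/s^2$. Otherwise this bound holds trivially. Hence $\Delta\le e^{-(\kappa-o(1))D/(2b)}$, and Lemma 7 applies. ∎

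### 5.2 The number of Gaussians

**Theorem 1** *Fix $\varepsilon\in(0,1)$ and let $D$ be large.*

*(a) $(c\log D)^{D/2}\le K_\varepsilon(D,\infty)\le(C\log D)^{D/2}$.*

*(b) For $2\le r\le D/b^{20}$,*

$$\frac D2\Psi-\frac{CD}{\ell}\le\log K_\varepsilon(D,r)\le\frac D2\left(\sqrt\Psi+C\sqrt{\frac{\log b}{\ell}}\right)^2 .$$

*(c) If $\log r/\log\log D\to\infty$, then $\log K_\varepsilon(D,r)=(1+o(1))D\Psi/2$.*

*Each lower bound is attained by a single softmax with $D+1$ values.*

**Proof:** The upper bounds in (a) and (b) are Proposition 5. For the lower bounds, fix $\eta<\eta'<1-\varepsilon$ and use the alarm with $w$ sufficiently large. Lemma 7 gives $K_\varepsilon\ge c/\Delta$, so

$$\log K_\varepsilon\ge D\left(\log\frac{s}{t+\lambda(t)+3/s}-\psi(t)-\frac{t\lambda(t)}2\right)-O(D^{2/3}). \tag{6}$$

Taking $t=0$ proves (a).

For (b), choose $t$ with $\Phi(t)^D=e^{-r/2}$, so that $P(A=0)\ge e^{-r}$ for large $w$. Then $\psi(t)$ and $t\lambda(t)$ are $O(b^{-19})$, and the right side of (6) is $D\log(s/t)-O(D/\ell)$. By (F6),

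$$s^2=2b-\log b+O(1),\qquad t^2=2\ell-\log\ell+O(1).$$

Since $\ell\le b$ and $(\log x)/x$ decreases for large $x$, we get $2\log(s/t)\ge\Psi-O(1/\ell)$.

For (c), suppose first that $r\le D/b^{20}$. By (b), it suffices to show $\Psi\ell/\log b\to\infty$. If $r\le\sqrt D$, then $\Psi\ell\ge c\log r$. If $r>\sqrt D$, then $\Psi\ge c$, and either $\ell\ge\sqrt b$, or else $\Psi\ge\frac12\log b$ and $\ell\ge20\log b$. Each case gives the claim. Finally, if $r\ge D/b^{20}$, then $\Psi\sim\log b$. Monotonicity in $r$ places $K_\varepsilon(D,r)$ between the lower bound at $D/b^{20}$ and the upper bound in (a). ∎

For example, if $r=D^\alpha$ with fixed $0<\alpha<1$, the worst case needs $(1-\alpha)^{-D/2+o(D)}$ Gaussians. For a softmax with $m$ values and an observation of probability at least $1/m$, part (b) shows that it needs $\exp(\Theta(m\log\log m/\log m))$.

The prior itself is always within $1-P(a)$ of $P_a$. For evidence of constant probability, this guarantee cannot be improved cheaply.

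**Theorem 2** *Fix $p\in(0,1)$ and $\varepsilon<1-p$. For all large $D$ there is a softmax with $D+1$ values and slope $O(\sqrt{\log D})$, and a value $a$ with $P(a)\ge p$, such that $K_\varepsilon(P_a)\ge e^{cD/\log D}$.*

**Proof:** Fix $0<\zeta<(1-p-\varepsilon)/4$, and choose $t$ with $u=\Phi(t)^D=p+\zeta$. Then $D\varphi(t)=O(t)$, so (4) is at most $\zeta u$ for $w=Ct$. Thus $P(A=0)\ge p$, and the posterior is within $\zeta$ of $\nu_t$. By Lemma 8, every mixture of at most $e^{cD/b}$ Gaussians is at distance at least $1-p-4\zeta>\varepsilon$ from the posterior. ∎

## 6 Networks with a Single Softmax

### 6.1 The joint distribution

So far we have chosen the observed value. We now approximate the joint distribution of $(X,A)$, which weights each value by its probability. For any softmax with $D+1$ values, $\exp(O(D\log b/b))$ Gaussians per value suffice. To see this, ignore the values of probability below $\varepsilon/(2D+2)$, and apply Theorem 1(b) to the others.

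A symmetric example nearly attains this bound. In the *winner network*, $X_0,\dots,X_D$ are independent standard normals and $A$ has scores $wX_j$. We take $w=w(D)$ so large that the joint distribution is within $o(1)$ of the one with $A=\arg\max_jX_j$.

**Theorem 3** *Consider approximating the joint distribution of the winner network within $\varepsilon$, using a mixture of at most $K$ Gaussians for each value of $A$. If $\varepsilon>1/e$, then $K=O(1)$ suffices. If $\varepsilon<1/e$, then $K\ge e^{cD/\log D}$ is necessary.*

**Proof:** We may assume $A=\arg\max_jX_j$. Given $A=a$ and $X_a=t$, the other coordinates have law $\nu_t$. Put $u=\Phi(t)^D$. At $t=X_A$, the variable $u^{(D+1)/D}$ is uniform on $[0,1]$. We estimate the overlap $\int\min(P,Q)=1-\mathrm{TV}(P,Q)$.

Fix a small $\zeta$, and let $K\le e^{cD/b}$ with $c$ from Lemma 8. Let $f$ and $g$ be the densities of $(A,X_A)$ under $P$ and $Q$. Conditioning a mixture on a coordinate leaves a mixture of at most $K$ Gaussians. So when $u\in[\zeta,1-\zeta]$, the overlap at $(a,t)$ is at most

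$$\min(f,ug)+\zeta(f+g)\le f\cdot\Big(1-\frac1{eu}\Big)_++\frac ge+\zeta(f+g).$$

Other values of $u$ contribute at most $2\zeta+o(1)$ in total. Since $\int_{1/e}^1(1-1/(eu))\,du=1-2/e$, the overlap is at most $1-1/e+4\zeta+o(1)$. This proves the lower bound.

For the upper bound, define $s$ by $\Phi(s)^D=1/e$, and put $y=s(t-s)$. By (F6), $u\to\exp(-e^{-y})$, and the density of $s(X_A-s)$ tends pointwise to $e^{-y}\exp(-e^{-y})$. Under $Q$, let $A$ be uniform, let $s(X_A-s)$ be standard exponential, and let the other coordinates be independent standard normals. The overlap tends to $\int_0^\infty e^{-y}\exp(-e^{-y})\,dy=1-1/e$. Finally, replace the exponential by a fixed finite Gaussian mixture that is sufficiently close to it. ∎

A structured CLG network can encode many mixture components compactly, so Theorem 3 does not yet rule out a tractable CLG approximation. One more node does. Recall that a strong clique tree, as used by Lauritzen's algorithm, has a clique containing all the discrete neighbors of any given continuous connected component [14, Section 3].

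**Corollary 4** *Add to the winner network a child $Y\sim N(\sum_jX_j,\,e^{-2D})$, and fix $\varepsilon<1/e$. Let $Q$ be a CLG network of any structure, possibly with hidden variables, whose marginal on $(X,Y,A)$ is within $\varepsilon$ of this network. Then the discrete neighbors of some continuous connected component of $Q$ have at least $e^{cD/\log D}$ joint values.*

**Proof:** Suppose that every component has at most $K<e^{cD/b}$ such values. Given all the discrete variables, the components are independent, and each follows one of $K$ Gaussians. Let $J$ index the $X_j$ in the component of $Y$. If $J$ contains every index, Theorem 3 is contradicted.

Otherwise, put $R=Y-\sum_{j\in J}X_j$. Given the discrete variables, $R$ follows one of $K$ Gaussians under $Q$, and is independent of $\sum_{j\notin J}X_j$. Let $S$ be the event that $|Y-\sum_jX_j|\le De^{-D}$ and that $R$ is farther than $D^3e^{-D}$ from all $K$ means.

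If the conditional standard deviation of $R$ exceeds $D^2e^{-D}$, the first requirement has conditional probability at most $1/D$. If not, the second does. So $Q(S)\le1/D$. In the true network $R$ is Gaussian with variance at least 1, so $P(S)\ge1-o(1)-KD^3e^{-D}=1-o(1)$. This contradicts $\mathrm{TV}\le\varepsilon$. ∎

### 6.2 The effect of the slope

The experiments of [14] found smaller errors for flat sigmoids than for sharp ones. For one softmax, a bounded slope does limit the number of Gaussians, but the limit grows very quickly.

**Theorem 5** *Fix $\varepsilon\in(0,1)$ and let $W$ be large. Over networks with one softmax of slope at most $W$, with any number of values and parents, the supremum of $K_\varepsilon(P_a)$ is $\exp(\exp(\Theta(W^2)))$.*

**Proof:** The lower bound is Theorem 2 with $p=(1-\varepsilon)/2$ and $D=\lfloor e^{cW^2}\rfloor$.

For the upper bound we sample the softmax denominator, as in [1]. Take the prior to be $\gamma$, and put $\pi_j=Ep_j(X)$. Each $\log p_j$ is $W$-Lipschitz. By (F1), both $p_j/\pi_j$ and $\pi_j/p_j$ have $L^4(\gamma)$ norm at most $e^{3W^2}$.

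Draw $j_1,\dots,j_N$ independently from $\pi$, and let $R=N^{-1}\sum_ip_{j_i}/\pi_{j_i}$. At each $x$ this has mean 1, so some draw has $\|R-1\|_2\le e^{3W^2}/\sqrt N$. By convexity, $\|1/R\|_4\le e^{3W^2}$. Hölder's inequality gives

$$\|(p_a/\pi_a)(1-1/R)\|_1\le e^{9W^2}/\sqrt N .$$

For $N=\lceil4e^{18W^2}/\varepsilon^2\rceil$, the distribution proportional to $\gamma p_a/R$ is therefore within $\varepsilon/2$ of $P_a$. The function $p_a/R$ is proportional to $e^{z_a-z_{j_1}}$ times the first entry of the softmax with the $N$ scores $z_{j_i}-\log\pi_{j_i}$. Absorb the exponential into the prior and apply Theorem 1(a). ∎

## 7 Discussion

We have shown what it costs to strengthen the moment guarantee of [14] to a density guarantee while keeping mixtures of Gaussians. Their integration dimension $D$ governs the answer. The worst-case mixture size is slightly more than exponential in $D$ for arbitrary evidence, and only slightly less than exponential for likely evidence.

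Related work falls into three groups. The first represents logistic likelihoods by Gaussian mixtures for sampling. Pólya–Gamma augmentation [19] gives an exact continuous mixture for binary children, and auxiliary mixture sampling [8] replaces each Gumbel variable by a fixed finite mixture. Neither bounds from below the size of an arbitrary approximating mixture.

The second studies mixture approximation in general. Li and Barron [15] obtain KL error $O(1/K)$, with constants that can grow exponentially with the dimension. The closest work that we know of is by Ma, Wu and Yang [17], who determine the optimal number of components as a function of the error for Gaussian location mixtures. There the components have a prescribed variance. Here they may have arbitrary covariances, and the main task of the lower bound is to show that useful components must be narrow. Localization [5, 6] and dimension-free sparsification of Gaussian suprema [4] are related to our upper bounds, but they do not give mixtures of Gaussians that are close in total variation.

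The third concerns the hardness of CLG inference. The results of Lerner and Parr [13] come from many hidden discrete variables. Our examples have one discrete variable and log-concave posteriors, and the bounds need no complexity assumption. They say nothing against sampling from these posteriors or estimating their moments.

The lower bounds do need nonnegative weights. Let $\Phi(t)^D=p$ be fixed, and truncate the inclusion–exclusion formula for $\mathbf 1_{B_t}$ after order $k$. The $L^1(\gamma)$ error is at most $(\log(1/p))^{k+1}/(k+1)!$. The terms have total mass at most $1/p$, and each involves at most $k$ constraints. By Proposition 3, polynomially many Gaussians with *signed* weights then approximate $\nu_t$ to any fixed accuracy. We do not know whether this extends to every softmax with likely evidence.

Our results have three further limitations. They are asymptotic in $D$ at fixed error. The upper bounds establish existence, and we have not analyzed the time needed to find the mixtures. Finally, for evidence of constant probability and for the joint distribution, our upper and lower bounds on $\log K$ still differ by a factor of $\log\log D$.

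## References

[1] Y. Bengio and J.-S. Senécal. Quick training of probabilistic neural nets by importance sampling. In *Proc. AISTATS*, 2003.

[2] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

[3] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280, 2015.

[4] A. De, S. Nadimpalli, R. O'Donnell, and R. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

[5] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 68, 2022.

[6] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 2020.

[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 65, 2002.

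[8] S. Frühwirth-Schnatter and R. Frühwirth. Auxiliary mixture sampling with applications to logistic models. *Comput. Statist. Data Anal.*, 51, 2007.

[9] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39, 1993.

[10] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

[11] S. L. Lauritzen. Propagation of probabilities, means, and variances in mixed graphical association models. *JASA*, 87, 1992.

[12] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[13] U. Lerner and R. Parr. Inference in hybrid networks: Theoretical limits and practical algorithms. In *Proc. UAI*, 2001.

[14] U. Lerner, E. Segal, and D. Koller. Exact inference in networks with discrete children of continuous parents. In *Proc. UAI*, 2001.

[15] J. Li and A. Barron. Mixture density estimation. In *Proc. NIPS*, 1999.

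[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

[17] Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[18] K. Murphy. A variational approximation for Bayesian networks with discrete and continuous latent variables. In *Proc. UAI*, 1999.

[19] N. Polson, J. Scott, and J. Windle. Bayesian inference for logistic models using Pólya–Gamma latent variables. *JASA*, 108, 2013.

[20] M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 24, 1953.

[21] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21, 1975.
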